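# Boosting on Few Examples: Exact Exponent and Phase-Transition in Schapire's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Schapire (COLT 2010) asked for the rate at which AdaBoost minimizes the exponential loss. He conjectured that after $t$ rounds, with $m$ examples and $N$ weak hypotheses, it is within $\mathrm{poly}(\log N,m,B)/t^c$ of every combination of $\ell_1$-norm at most $B$. The best exponent $c$ was known to lie in $[1/5,1]$ and was expected to be $1$. We prove that it equals $1/5$, and that every larger exponent forces a prefactor $2^{\Omega(m)}$, even when $B\le m$. Specifically, for every $\eta>0$, a sample of $O(\log(1/\epsilon))$ unweighted examples with binary hypotheses can make AdaBoost spend $\epsilon^{-5+\eta}$ rounds reaching accuracy $\epsilon$ against a comparator of norm $O(\log(1/\epsilon))$. This sample size is optimal up to a $\log\log(1/\epsilon)$ factor, and for such samples the norm is optimal up to a constant. With shrinkage $\nu$ the exact exponent is $(2-\nu)/(6-\nu)$, for both AdaBoost and logistic gradient boosting.

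## 1 Introduction

AdaBoost (Freund and Schapire, 1997) and gradient boosting (Friedman, 2001) build a predictor by greedy coordinate descent on a convex loss. They are normally stopped early, so one wants to know how the predictor after $t$ rounds compares with the best predictor of moderate norm.

Under the weak learning assumption, the loss of AdaBoost decays geometrically. Without it, the loss still converges to its infimum (Collins et al., 2002), and Schapire (2010) posed the rate as an open problem. He conjectured that, for some $c>0$ and all data sets,
$$L(\lambda_t)\le\min_{\|\lambda\|_1\le B}L(\lambda)+\frac{\mathrm{poly}(\log N,m,B)}{t^c}.\tag{1}$$
Mukherjee, Rudin and Schapire (2013) proved (1) with $c=1/5$ and showed that $c>1$ is impossible. Their Conjecture 6, that $O(B^2/\epsilon)$ rounds always suffice, would give $c=1$. This leaves the following question.

**Question 1.** *What is the largest $c$ for which (1) holds? How fast must the prefactor grow with the sample size if we insist on a larger exponent?*

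A hard instance with $\epsilon^{-\Omega(1)}$ examples cannot answer this question, because the polynomial in (1) absorbs its hardness. The slow convergence has to last for a number of rounds that is superpolynomial in both $m$ and $B$.

**Summary of Our Contributions.**

- *Exact Exponent.* Inequality (1) holds if and only if $c\le1/5$. Hence Conjecture 6 fails even when weakened by an arbitrary polynomial in $m$, $\log N$ and $B$. We also determine the exponent for every shrinkage parameter and for the logistic loss.
- *Phase-Transition.* For comparators of norm at most $m$, the optimal prefactor is sublinear in $m$ up to the critical exponent. Between that exponent and $1$, it lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.
- *Smallest Hard Instances.* Our instances have $m,B=O(\log(1/\epsilon))$, and neither parameter can be much smaller. For the statement about $B$, we prove that AdaBoost has rate $t^{-1/3}$ with a prefactor polynomial in $m$ and $e^B$.

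**Related works.** Bickel et al. (2006) obtained the rate $1/\sqrt{\log t}$, and Zhang and Yu (2005) obtained polynomial rates for restricted steps. The closest work is Mukherjee et al. (2013). They prove that $13B^6\epsilon^{-5}$ rounds suffice, and that a rescaled variant needs only $3B^2/\epsilon$. They and Telgarsky (2011) also give $C/t$ rates with a data-dependent $C$. In their examples with exponentially large $C$, the norm $B$ is exponential too, so those examples are compatible with $c=1$.

For the square loss, Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023) construct slow runs of matching pursuit, the latter with the sharp exponent. We borrow their plan of designing the trajectory first and supplying a new atom in each round. The construction of Klusowski and Siegel also uses a new dimension in each round, whereas ours runs for exponentially many rounds in $m$ dimensions. Our upper bounds build on the monotone quantity of DeVore and Temlyakov (1996), as adapted by Mukherjee et al. (2013) and Temlyakov (2012).

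## 2 Problem Formulation

**Notations.** We write $x_+=\max(x,0)$. Logarithms are natural. For vectors, $O(\cdot)$ refers to the sup norm.

### 2.1 Data and Losses

An instance is a matrix $M\in\{\pm1\}^{m\times N}$ with no constant column, where $M_{ij}=+1$ means that hypothesis $j$ is correct on example $i$. The *margins* of $\lambda\in\mathbb R^N$ are $u=M\lambda$, and its loss is
$$L(\lambda)=\frac1m\sum_{i=1}^m\ell(u_i),\qquad \ell(u)=e^{-u}\quad\text{or}\quad\ell(u)=\log(1+e^{-2u}).$$
Put $\psi=-\ell'$ and $\omega=-\log\psi$, so that $\omega'=1$ or $\omega'=1+\tanh$. In both cases $\psi(0)=\ell''(0)=1$, and
$$\tfrac15\le\omega'\le2,\ \ |\omega''|\le1\ \text{ on }[-1,\infty);\qquad \omega'\ge1,\ \ \ell\le\psi\ \text{ on }[0,\infty).\tag{2}$$

### 2.2 Boosting Algorithms

The *edge* of a column $x$ at $\lambda$ is $\frac1m\sum_i\psi(u_i)x_i$, the negative of the corresponding partial derivative of $L$.

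**Definition 1 (Boosting).** Fix a shrinkage parameter $\nu\in(0,1]$ and start from $\lambda_0=0$. In round $t=0,1,\dots$, select a column of largest absolute edge, and let $\varphi(\alpha)$ be the loss after adding $\alpha$ to its coefficient. Obtain $\lambda_{t+1}$ by adding $\nu$ times one of the following steps: $\arg\min\varphi$ (*line search*), $-\varphi'(0)/\varphi''(0)$ (*Newton*), or $-\varphi'(0)$ (*gradient*).

*AdaBoost* uses the exponential loss and line search, with $\nu=1$ in the original algorithm. By *logistic gradient boosting* we mean the logistic loss with the gradient rule. Throughout,
$$\theta:=1-\frac\nu2,\qquad c_\nu:=\frac{\theta}{2+\theta}=\frac{2-\nu}{6-\nu}.$$

## 3 Analysis of the Achievable Rates

A larger prefactor allows a better exponent, as the following bounds show.

**Theorem 1.** *For AdaBoost and logistic gradient boosting, every $t\ge1$ and every $\lambda^\star$ with $\|\lambda^\star\|_1\le B$, the excess loss $L(\lambda_t)-L(\lambda^\star)$ is at most each of*
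$$\text{(A)}\ \Big(\frac{8B^2}{\nu t}\Big)^{c_\nu},\qquad\text{(B)}\ \frac{(me^B)^{O(1)}}{(\nu t)^{(2-\nu)/(4-\nu)}},\qquad\text{(C)}\ \frac{4m^{m+4}}{\nu t}.$$

The exponent in (A) is known: see Mukherjee et al. (2013, Theorem 1) for AdaBoost with $\nu=1$, and Temlyakov (2012, Theorem 5.2) for gradient steps. Part (C) is an explicit form of the known $C/t$ rate. All three parts are proved in Appendix B.

## 4 Characterizing the Optimal Exponent

### 4.1 Main Result

**Theorem 2.** *Fix either loss, any of the three step rules, $\nu\in(0,1]$ and $\beta\in(\theta,1)$. There is a constant $C$ such that the following holds for all large integers $n$, with $X:=2^{n/(1+\beta)}$. There exist an instance with $m\le Cn$ rows and distinct columns, a comparator with $\|\lambda^\star\|_1\le Cn$, and a time $T\ge X^{2+\beta}/C$ such that:*

*(A) (**Slow Convergence**) $L(\lambda_t)-L(\lambda^\star)\ge X^{-\beta}/(Cn)$ for all $t\le T$.*

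*(B) (**Large Margins**) $\|M\lambda_T\|_\infty\ge X/C$.*

*No ties occur in the choice of a column up to round $T$.*

### 4.2 Sketch of Proof

The full proof is in Appendix A. It has three ingredients.

First, we build a continuous path of margins for $O(n)$ groups of examples whose optimal weights decrease geometrically. The path brings one group at a time back to its optimal margin, while pushing all lighter groups further away. After length $s$ its excess loss is still of order $s^{-\beta}$. The path is not greedy, since its current direction has only about $\beta$ times the largest edge.

Second, we add examples that act as a clock. Each round leaves a small imbalance on them in the shape of a codeword, and only the intended next column benefits from it. The imbalance multiplies that column's edge by $1/\theta>1/\beta$, which makes it the greedy choice. Only $O(n)$ examples are needed to carry $2^{\Theta(n)}$ nearly orthogonal codewords.

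Third, we round the path to $\pm1$ columns. The edges become exponentially small, so each column must be orthogonal to the optimal weights to exponential precision. Dyadic weights make this orthogonality exact. All other errors are corrected by later columns.

## 5 Some Consequences of Our Results

This section concerns AdaBoost and logistic gradient boosting, with $\nu$ fixed.

### 5.1 Phase-Transition in Schapire's Problem

Let $\Psi_c(m)$ be the supremum of $t^c\,(L(\lambda_t)-L(\lambda^\star))$ over all $t\ge1$, all runs on instances with at most $m$ rows, and all $\|\lambda^\star\|_1\le m$.

**Corollary 1.** *If $c\le c_\nu$, then $\Psi_c(m)=O(m^{2c_\nu})$. If $c_\nu<c\le1$, then for large $m$,*
$$2^{\Omega(m)}\le\Psi_c(m)\le2^{O(m\log m)}.$$
*In particular, (1) holds if and only if $c\le c_\nu$.*

*Proof.* The upper bounds are Theorem 1(A) and (C). If $c>c_\nu$, choose $\beta\in(\theta,1)$ with $c(2+\beta)>\beta$, and apply Theorem 2 with $n=\lfloor m/C\rfloor$. This gives $\Psi_c(m)=\Omega(X^{c(2+\beta)-\beta}/m)=2^{\Omega(m)}$. These instances have $N\le2^m$ and $B\le m$, so the prefactor in (1) is polynomial in $m$. ∎

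| Prefactor allowed | Exponent with shrinkage $\nu$ | Original AdaBoost |
|---|---|---|
| $\mathrm{poly}(\log N,m,B)$, or even $2^{o(m+B)}$ | exactly $(2-\nu)/(6-\nu)$ | exactly $1/5$ |
| $\mathrm{poly}(m)\,e^{O(B)}$ | at least $(2-\nu)/(4-\nu)$ | at least $1/3$ |
| $2^{O(m\log m)}$ | at least $1$ | exactly $1$ |

*Table 1: Best exponent for each type of prefactor. The last entry uses the $\Omega(1/t)$ lower bound of Mukherjee et al. (2013).*

### 5.2 The Size of Hard Instances

**Corollary 2.** *For every $\eta>0$ and all small $\epsilon$, there is an instance with $m,B=O(\log(1/\epsilon))$ on which excess loss $\epsilon$ requires $\epsilon^{-1/c_\nu+\eta}$ rounds. Conversely, suppose instances with $m=\epsilon^{-o(1)}$ require $\epsilon^{-q}$ rounds for a fixed $q>(4-\nu)/(2-\nu)$. Then*
$$B=\Omega(\log(1/\epsilon))\qquad\text{and}\qquad m=\Omega\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$

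*Proof.* In Theorem 2, take $\beta$ close to $\theta$ and the largest $n$ with $X^{-\beta}/(Cn)>\epsilon$. The converse follows from Theorem 1(B) and (C). ∎

### 5.3 Failure of Implicit Regularization

Early-stopped boosting is often used in place of $\ell_1$ regularization. By Theorem 2(B), every combination with the same margins as $\lambda_T$ has $\ell_1$-norm $2^{\Omega(m)}$. By Theorem 2(A), a combination of norm $O(m)$ has strictly smaller loss. Thus boosting can miss the optimal tradeoff between loss and norm by a factor exponential in the sample size, for every fixed shrinkage.

## 6 Concluding Remarks

We have determined the exponent in Schapire's problem and shown that logarithmically many examples suffice to approach it. The constant in Theorem 2 is very large, and the theorem makes no claim about typical data.

**Possible Extensions.** We do not know the exact exponent in the second row of Table 1, or whether $\log\Psi_c(m)$ has order $m$ or $m\log m$. Our instances use a new hypothesis in each round, which costs nothing in (1). Whether a prefactor polynomial in $N$ itself permits a better exponent remains open.

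## Appendix A: Proof of Theorem 2 (Main Result)

Let $G$ be a large integer depending on $\nu$ and $\beta$, and let $n$ be large in terms of $G,\nu,\beta$. In this appendix $O(\cdot)$ hides only absolute constants, while $C$ may depend on $G,\nu,\beta$ and change from line to line. Set
$$r=2^{-1/G},\qquad h=r^{-1/(1+\beta)}-1\in\Big[\frac1{3G},\frac1G\Big],\qquad\sigma=G^{-3},\qquad b_j=G^4(1+h)^j,$$
$$K=2Gn,\qquad g=2G^8,\qquad J=\lceil G^4e^{4G}\rceil(K+G^6),\qquad R=g^5J.$$
Note that $b_{Gn}=G^4X$ and $r^{Gn}=2^{-n}=X^{-1-\beta}$.

The rows are divided into blocks of $g$ rows each:

- *Ladder blocks* $j=1-G^6,\dots,K$. We put $\mu_j=1$ for $j\le0$ and $\mu_j=2^{-\lceil j/G\rceil}$ for $j\ge1$.
- $J$ *starter blocks*, which supply the edge at the beginning of the run.
- $2R$ *clock blocks*, and $2R$ *mirror blocks* whose rows are the negatives of the clock rows.

Let $Q$ be the number of blocks, so that $m=gQ\le Cn$. The ladder and starter blocks are the *main blocks*. They form an $O(g^{-5})$ fraction of all blocks. For vectors $z$ indexed by the main blocks, define
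$$\tau_i(z)=\sum_{j=i}^K\mu_jz_j,\qquad U=\{z:\tau_{1-G^6}(z)=0\}.$$

### A.1 Step 1: A Slow Path

For $j\ge1$, call $[b_{j-1},b_j)$ *stage $j$*, and call $[0,b_0)$ stage $0$. Every stage is longer than $1$.

For $1\le j\le K$, put $\kappa_j=hr^j/(8\mu_j)\in[h/8,h/4]$, and define $\bar v_j$ by $\psi(\bar v_j)=\mu_j$. Let $v_j(s)$ be the continuous piecewise linear function through
$$(0,0),\qquad(b_{j-1},\kappa_jb_{j-1}),\qquad(b_j,\sigma b_j),\qquad(b_{j+1},\bar v_j),$$
constant outside $[0,b_{j+1}]$. Put $v_j=0$ for $j\le0$. We have
$$0\le\bar v_j\le\log(1/\mu_j)\le G+j/3\le\sigma b_j\le\kappa_jb_{j-1}.$$
Hence $v_j(s)\ge\sigma s$ for $s\le b_j$, and $v_j\ge\bar v_j$ on stage $j+1$. The three nonconstant pieces have slopes $\kappa_j$, then $-\kappa_j/h+O(G^{-2})$, then $O(G^{-2})$.

We now correct this path so that it lies in $U$. For $s\ge-1$, let $p_j(s)=\sigma(s+1)$ on starter blocks. On ladder blocks, define $p_j(s)$ by
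$$\omega(p_j(s))=\omega(v_j(s))-y(s),\qquad\text{that is,}\qquad\psi(p_j)=e^y\psi(v_j),$$
where $y(s)\ge0$ is chosen so that $p(s)\in U$.

To see that $y$ exists, note that at $y=0$ the sum $\sum_j\mu_jp_j$ lies between $0$ and $\sum_{j\ge1}hr^jb_j/8=O(G^4)$. By (2), its derivative in $y\in[0,1/5]$ is at most $-G^6/2$. So $y$ is well defined, continuous and piecewise $C^1$, with $y=O(G^{-2})$. In particular $p_j\ge-1/2$.

Differentiating gives $p_j'=(1+O(G^{-2}))v_j'-y'/\omega'(p_j)$. The slopes above satisfy $\sum_{j\ge i}\mu_j|v_j'|=O(r^i)$ for $i\ge1$. Since $\sum_j\mu_jp_j'=0$, it follows that $y'=O(G^{-6})$. Using $\sum_{j\ge i}\mu_j=O(Gr^i)$, we obtain
$$\|p'\|_\infty\le\tfrac14+O(G^{-2}),\qquad\tau_i(p')=\tau_i(v')+O(r^i/G)\quad(i\ge1).\tag{3}$$

With $c_0=1/(8(1+\beta))$, define
$$\Phi_s(z)=\sum_{j\text{ main}}\psi(p_j(s))z_j,\qquad D_0(s)=\sigma J\,\psi(\sigma(s+1)),$$
$$D(s)=D_0(s)+\beta c_0\max(1,s/b_0)^{-1-\beta}.$$
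Then $D\le J$, and both $\log D$ and $\log D_0$ are $1$-Lipschitz.

**Lemma 1.** *Let $s\in[-1,b_{Gn})$, and let $s'\in[-1,b_{Gn}+1]$ not be an endpoint of a stage. Then:*

*(a) $|\Phi_s(p'(s'))|\le(1/\beta+O(1/G))D(s)$.*

*(b) $\Phi_s(p'(s'))=(1+O(1/G))D(s)$ if $s\le s'\le s+1$.*

*(c) $|\Phi_s(z)|=O(G^3)\|z\|_\infty D(s)$ for all $z\in U$.*

*Proof.* The starter blocks contribute exactly $D_0(s)$ in (a) and (b), and at most $G^3\|z\|_\infty D_0(s)$ in (c).

Suppose $s<b_1$. Then $\psi(\sigma(s+1))\ge e^{-4G}$, so $D_0(s)\ge G(K+G^6)$. The total weight $\sum_j\psi(p_j)$ of the ladder and the second term of $D$ are therefore both $O(D_0/G)$. All three claims follow.

Now let $s$ lie in stage $k$, with $2\le k\le Gn$. We have $\psi(v_j(s))=\mu_j$ for $j\le k-2$, and $\psi(v_{k-1}(s))=(1-\chi)\mu_{k-1}$ for some $\chi\in[0,1]$. The blocks $j\ge k$ have total weight $O(K\psi(\sigma s))=O(D_0/G)$. So for $z\in U$, the ladder contributes
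$$-e^{y(s)}\big[\chi\,\tau_{k-1}(z)+(1-\chi)\tau_k(z)\big]+O(\|z\|_\infty D_0/G)\tag{4}$$
to $\Phi_s(z)$. The second term of $D(s)$ is $(1+O(1/G))\beta c_0r^k$. Since $|\tau_i(z)|=O(Gr^i)\|z\|_\infty$, this proves (c).

If $s'<0$, the ladder does not move and (a) is immediate. Otherwise let $s'$ lie in stage $l\le Gn+1$. Since $1-r=(1+\beta)h(1+O(h))$, for $1\le i\le Gn+2$ we have
$$\sum_{j=i}^K\mu_j\kappa_j=\frac h8\cdot\frac{r^i-r^{K+1}}{1-r}=(1+O(1/G))c_0r^i.$$
If $l\ge1$, then $\mu_lv_l'(s')=-r^l/8+O(G^{-2}r^l)$ and $\mu_{l-1}v_{l-1}'(s')=O(G^{-2}r^l)$, and $v_j'(s')=0$ for $j<l-1$. As $1/8-c_0=\beta c_0$, for $i\in\{k-1,k\}$ we get
$$\tau_i(v'(s'))=(1+O(1/G))\cdot\begin{cases}c_0r^i,&i>l,\\-\beta c_0r^l,&i\le l.\end{cases}$$
In both cases the absolute value is at most $(1+O(1/G))c_0r^k$, so (3) and (4) give (a). In (b) we have $l\in\{k,k+1\}$, so the second case applies to both values of $i$. ∎

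### A.2 Step 2: Rounding and Balancing

The next lemma rounds cumulative sums with a common random shift, as in systematic sampling (Madow, 1949).

**Lemma 2.** *For every $z^\circ\in U$ there is a random $z\in U$ with entries in $(2/g)\mathbb Z$ such that $\mathbb Ez=z^\circ$ and $\|z-z^\circ\|_\infty\le8/g$.*

*Proof.* Let $\zeta$ be uniform on $[0,1)$ and put $[x]_d=d\lfloor x/d+\zeta\rfloor$. This rounding is unbiased, has error at most $d$, and fixes $0$. On starter blocks take $z_j=[z_j^\circ]_{2/g}$. On the ladder take
$$\tilde\tau_j=[\tau_j(z^\circ)]_{4\mu_j/g},\qquad\tilde\tau_{K+1}=0,\qquad z_j=(\tilde\tau_j-\tilde\tau_{j+1})/\mu_j.$$
These entries lie in $(2/g)\mathbb Z$ because $\mu_{j+1}/\mu_j\in\{1,1/2\}$. The sum $\sum_j\mu_jz_j$ telescopes to $0$. ∎

Any $z\in(2/g)\mathbb Z\cap(-1,1)$ is an average of $g$ signs that are not all equal. To *fill* a block of a new column with average $z$, give the plus signs to the rows with the smallest current margins. Call a block *$a$-balanced* if its margins satisfy
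$$\sum_{i<i'}(|u_i-u_{i'}|-3a)_+\le a.$$
The margins in such a block differ by at most $4a$.

**Lemma 3.** *Suppose an $a$-balanced block is filled and a step $\alpha\in[a/2,3a/2]$ is taken on the new column. Afterwards the block is $a'$-balanced whenever $|a'-a|\le a/(4g^4)$.*

*Proof.* A gap $d$ between two margins either stays the same or becomes $|d-2\alpha|\le3a$. Hence no term of the sum increases. The first and last rows in sorted order get opposite signs, so the largest term vanishes. The sum is then at most $(1-g^{-2})a$. Replacing the threshold $3a$ by $3a'$ adds at most $3a/(8g^2)$, and the result is at most $a'$. ∎

### A.3 Step 3: Constructing the Columns

For vectors indexed by the clock blocks, write $\langle w,w'\rangle=\frac1{2R}\sum_iw_iw_i'$. Split the clock blocks into two halves. For $-2\le t\le e^{R/(5G^2)}$, choose $\xi_t$ with entries $\pm1$ on half number $t\bmod2$ and $0$ on the other half, so that
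$$\langle\xi_t,\xi_t\rangle=\tfrac12,\qquad|\langle\xi_t,\xi_{t'}\rangle|\le1/G\quad(t\ne t').$$
Such vectors exist: with random signs, Hoeffding's inequality shows that a given pair fails with probability at most $2e^{-R/(2G^2)}$, and a union bound applies.

We define columns $x_0,x_1,\dots$ and positions $s_0=-1,s_1,\dots$ recursively. For now, $\lambda_{t+1}$ is *defined* by applying the step rule to $x_t$. Step 4 will show that $x_t$ is the greedy choice. Put
$$\delta_t=\frac{D(s_t)}{\theta Q}\le g^{-5},\qquad a_t=\nu\delta_t,\qquad\bar a_t=a_0\,\psi(\sigma(s_t+1)).$$
Here $\delta_t$ and $a_t$ are the intended edge and step. Since $D(-1)=(1+O(1/G))\sigma J$,
$$\bar a_t=(1+O(1/G))\,a_tD_0(s_t)/D(s_t).\tag{5}$$

Let $P_t$ and $Y_t$ be the vectors of average margins of the main and clock blocks at $\lambda_t$. We maintain the following invariant, which holds at $t=0$.

> $(I_t)$ Every block is $a_t$-balanced and $P_t\in U$. Moreover, $\|P_t-p(s_t)\|_\infty$ and $\|Y_t-(1-1/G)(a_t\xi_t-\bar a_t\xi_0)\|_\infty$ are at most $G^{-4}a_t$.

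**Lemma 4.** *Assume $(I_t)$. Let a column $x$ have main block averages $z$ and clock block averages $w$, with all $|w_i|\ge1-2/G$. Let $\Gamma_t(x)$ be the contribution of the clock and mirror rows to its edge at $\lambda_t$. Then*
$$\mathrm{edge}_t(x)=\Gamma_t(x)+\theta\delta_t\frac{\Phi_{s_t}(z)}{D(s_t)}+O(g^{-5}\delta_t),\qquad\Gamma_t(x)=-\langle a_t\xi_t-\bar a_t\xi_0,w\rangle+O(\delta_t/G).$$

*Proof.* A row of main block $j$ has weight $\psi(p_j(s_t))+O(a_t)$, and the main rows form an $O(g^{-5})$ fraction of all rows. This gives the first formula.

A clock row has margin $u_i=O(a_t)$. Together with its mirror it contributes $(\psi(u_i)-\psi(-u_i))x_i/m=(-2u_ix_i+O(a_t^2))/m$. Within a clock block, the margins differ by at most $4a_t$, and all but a $1/G$ fraction of the signs agree. So the block average of $u_ix_i$ equals the product of the two block averages, up to $O(a_t/G)$. Summing over blocks and using $(I_t)$ gives the second formula. ∎

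Assume $(I_t)$ and $s_t<b_{Gn}$. We construct $x_t$ and verify $(I_{t+1})$.

**Clock part.** Round each entry of
$$\frac{(1-1/G)(a_t\xi_{t+1}-\bar a_t\xi_0)-Y_t}{a_t}$$
to the nearest point of $(2/g)\mathbb Z$, and call the result $w_t$. By $(I_t)$,
$$w_t=(1-1/G)(\xi_{t+1}-\xi_t)+O(G^{-4}).\tag{6}$$
Its entries have absolute values in $[1-2/G,1)$. Fill the clock blocks with these averages, which also determines the mirror blocks. By Lemma 4,
$$\Gamma_t(x_t)=\tfrac\nu2\delta_t\mathbf 1_{t\ge1}+O(\delta_t/G).$$

**Main part.** For $\Delta\in[0,3a_t]$, let $z^\circ(\Delta)=(p(s_t+\Delta)-P_t)/a_t\in U$. By Lemma 1(b,c) and $(I_t)$,
$$\Gamma_t(x_t)+\theta\delta_t\frac{\Phi_{s_t}(z^\circ(\Delta))}{D(s_t)}=\delta_t\Big(\frac\nu2\mathbf 1_{t\ge1}+\theta\frac\Delta{a_t}+O(1/G)\Big).$$
The left side is continuous in $\Delta$. It is below $\delta_t$ at $\Delta=0$ and above $\delta_t$ at $\Delta=3a_t$. Choose $\Delta_t$ where it equals $\delta_t$. Then
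$$\Delta_0/a_0=1/\theta+O(1/G),\qquad\Delta_t/a_t=1+O(1/G)\quad(t\ge1).\tag{7}$$
Put $s_{t+1}=s_t+\Delta_t$, and let $z_t$ be any outcome of Lemma 2 applied to $z^\circ(\Delta_t)$. By (3), $\|z_t\|_\infty<1$. Fill the main blocks with the averages $z_t$.

**The step.** By Lemmas 1(c) and 4,
$$\mathrm{edge}_t(x_t)=(1+O(G^3/g))\delta_t=(1+O(G^{-5}))\delta_t.\tag{8}$$
Along $x_t$, for $|\alpha|\le2\delta_t$, we have $\varphi''(\alpha)=1+O(g^{-5})$. Indeed, the clock and mirror margins are $O(g^{-5})$, and the remaining $O(g^{-5})$ fraction of rows have margins at least $-1$. Hence each of the three rules decreases the loss and takes a step $\alpha_t$ with
$$\alpha_t=(1+O(G^{-5}))a_t,\qquad\mathrm{edge}_{t+1}(x_t)=(1-\nu+O(G^{-5}))\delta_t.\tag{9}$$

**The invariant.** Since $\Delta_t\le3g^{-5}$, both $a_{t+1}/a_t$ and $\bar a_{t+1}/\bar a_t$ are $1+O(g^{-5})$. By Lemma 3, every block is $a_{t+1}$-balanced. Next, $P_{t+1}=P_t+\alpha_tz_t\in U$, and
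$$P_{t+1}-p(s_{t+1})=\alpha_tz_t-a_tz^\circ(\Delta_t)=O(G^{-5}a_t).$$
In the same way, $Y_{t+1}=(1-1/G)(a_t\xi_{t+1}-\bar a_t\xi_0)+O(G^{-5}a_t)$. For large $G$ this proves $(I_{t+1})$.

**Termination.** Let $T$ be the last index with $s_T<b_{Gn}$. For $t\le T$, we have $\Delta_t\ge a_t/2\ge2^{-n}/(Cn)$, so $T\le Cn4^n$. Since $R\ge g^5n$, the codewords do not run out.

### A.4 Step 4: The Algorithm Selects the Intended Columns

Call a column *auxiliary* if:

- its main block averages form a vector $z\in U$ with $\|z\|_\infty\le9/g$;
- its clock block averages are $\pm(\xi_{-1}+\xi_{-2})$, and its mirror entries are the negatives of its clock entries.

The matrix $M$ consists of $x_0,\dots,x_T$ and all auxiliary columns. Fix $t\le T$. We bound the edge at $\lambda_t$ of every column other than $x_t$. For each $k\le T$, the construction gives
$$z_k=\frac1{a_k}\int_{s_k}^{s_{k+1}}p'(s')\,ds'+\tilde z_k,\qquad\tilde z_k\in U,\qquad\|\tilde z_k\|_\infty=O(G^{-4}).$$
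By Lemma 1(c), $\Phi_{s_t}(\tilde z_k)=O(D(s_t)/G)$. There are four cases.

1. *Column $x_k$ with $k\notin\{0,t-1,t\}$.* By (6) and Lemma 4, $\Gamma_t(x_k)=O(\delta_t/G)$. By Lemma 1(a) and (7), the absolute edge is at most $(\theta/\beta+O(1/G))\delta_t$.
2. *Column $x_{t-1}$.* By (9), the edge is $(1-\nu+O(1/G))\delta_t$.
3. *Column $x_0$, when $t\ge2$.* Only the starter coordinates of $p$ move on $[s_0,s_1]\subset[-1,0]$. By (7), the main rows contribute $\delta_tD_0(s_t)/D(s_t)+O(\delta_t/G)$. Also $\Gamma_t(x_0)=-\bar a_t/2+O(\delta_t/G)$. By (5), the edge is $\theta\delta_tD_0(s_t)/D(s_t)+O(\delta_t/G)$.
4. *Auxiliary columns.* By Lemmas 1(c) and 4, the edge is $O(\delta_t/G)$.

We have $1-\nu<\theta<\theta/\beta<1$. Comparing with (8), for large $G$ the column $x_t$ is the unique column of largest absolute edge. By induction, boosting on $M$ produces exactly the iterates of Step 3. The strict inequalities also show that the columns are distinct.

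### A.5 Step 5: The Comparator and the Length of the Run

Let $p^\star\in U$ equal $p(b_{K+1})$ on the ladder and $n$ on the starter blocks. Then $\|p^\star\|_\infty\le2n$. On the ladder, $\psi(p_j^\star)=e^{y^\star}\mu_j$ with $y^\star=y(b_{K+1})\ge0$.

Draw a random auxiliary column as follows. Obtain its main block averages by applying Lemma 2 to $p^\star/(2gn)$, arrange the signs uniformly at random within each main block, and give the clock part a uniform sign. Let $\lambda^\star$ be $2gn$ times the law of this column. Then $\|\lambda^\star\|_1=2gn$. Its margins are $p_j^\star$ throughout main block $j$, and $0$ on the clock and mirror rows.

To compare losses, use $\ell(u)+\ell(-u)\ge2\ell(0)$ on the clock and mirror rows, Jensen's inequality within ladder blocks, and $\ell\ge0$, $\ell(n)\le e^{-n}$ on the starter blocks. Since $P_T-p^\star\in U$, the linear terms below sum to zero, and
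$$Q\,\big(L(\lambda_T)-L(\lambda^\star)\big)\ge\sum_{j\text{ ladder}}\Big[\ell(P_{T,j})-\ell(p_j^\star)+\psi(p_j^\star)(P_{T,j}-p_j^\star)\Big]-Je^{-n}.$$
Each bracket is nonnegative by convexity, so we may keep only $j=Gn+1$. For this block, $s_T\in[b_{j-1}-1,b_{j-1})$, and therefore
$$P_{T,j}\ge\kappa_js_T-2\ge X/C.$$
This proves (B). Moreover $0\le p_j^\star\le n+1$, so by (2) the bracket is at least
$$2^{-n-1}(P_{T,j}-n-2)\ge X^{-\beta}/C.$$
Since $X^{-\beta}\ge2^{-n/2}$, the term $Je^{-n}$ is negligible. As $Q\le Cn$ and the loss decreases along the run, (A) follows.

Finally, stage $Gn$ has length at least $X/C$. On this stage $D\le2^{-n}$ for large $n$, so each round advances $s_t$ by at most $CX^{-1-\beta}$. Hence $T\ge X^{2+\beta}/C$. ∎

## Appendix B: Proof of Theorem 1

Write $F_s=L(\lambda_s)-L(\lambda^\star)$ and $\gamma_s=\|\nabla L(\lambda_s)\|_\infty$, and let $\alpha_s$ be the absolute step in round $s$. We may assume $B>0$ and $F_t>0$. Put $f=\log L$ for AdaBoost and $f=L$ for logistic gradient boosting. In both cases $f$ is convex, and with $\delta_s=\|\nabla f(\lambda_s)\|_\infty$,
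$$f(\lambda_s)-f(\lambda_{s+1})\ge\theta\alpha_s\delta_s,\qquad\alpha_s\ge\nu\delta_s.\tag{10}$$
For the logistic loss, this follows from $\ell''\le1$. For AdaBoost, let $A=\operatorname{artanh}\delta_s$, so that $\alpha_s=\nu A$. At distance $\alpha\le A$ along the selected coordinate, $f$ decreases at rate $\tanh(A-\alpha)\ge\delta_s(1-\alpha/A)$. Integrating gives (10).

Since $L(\lambda_s)\le1$, (10) implies for both algorithms that
$$F_s-F_{s+1}\ge\nu\gamma_s^2/4.\tag{11}$$

Let $B_s=B+\sum_{k<s}\alpha_k\ge\|\lambda_s-\lambda^\star\|_1$. Fix a level $f^\circ\ge f(\lambda^\star)$ and put $R_s=f(\lambda_s)-f^\circ$. Convexity gives $R_s\le\delta_sB_s$. While the $R_s$ remain positive, (10) and $(1+x)^\theta\le1+\theta x$ give
$$R_{s+1}\le R_s(1-\theta\alpha_s/B_s),\qquad R_sB_s^\theta\le R_0B^\theta.\tag{12}$$
We also use the following consequence of the convexity of $x^{-q}$, valid for positive sequences:
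$$x_{s+1}\le x_s-ax_s^{q+1}\ \text{ for all }s<t\quad\Longrightarrow\quad x_t^{-q}\ge qat.\tag{13}$$

### B.1 Proof of Part (A)

Let $q=1/c_\nu=1+2/\theta\le5$. By (10) and (12),
$$R_{s+1}\le R_s-\frac{\theta\nu R_s^{q+1}}{B^2R_0^{q-1}}.$$
Then (13) gives $t\le B^2R_0^{q-1}R_t^{-q}/((2+\theta)\nu)$.

For the logistic loss, take $f^\circ=L(\lambda^\star)$ and use $R_0\le1$. For AdaBoost, take $f^\circ=\log L^\circ$ with $L^\circ=L(\lambda^\star)+F_t/2$. Then $R_t\ge F_t/(4L^\circ)$ and $L^\circ R_0\le1/e$, so
$$t\le\frac{4(4/e)^4B^2}{2.5\,\nu F_t^{q}}\le\frac{8B^2}{\nu F_t^q}.\qquad∎$$

### B.2 Proof of Part (B)

Put $F^\circ=e^{-2B}/(16m)$. Let $s_0$ be the first index with $F_s\le F^\circ$, or $t$ if there is no earlier one. Apply (12) with $f^\circ=f(\lambda^\star)$. We have $R_s\ge F_s$, $R_0\le\max(B,1)$ and $B_{s+1}\le(1+1/\theta)B_s$. Therefore $B_{s_0}\le(me^B)^{O(1)}$. We show that $B_s$ grows more slowly from then on.

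Let $u^\star=M\lambda^\star$, $d_s=M\lambda_s-u^\star$ and $\|d\|^2=\frac1m\sum_i\ell''(u_i^\star)d_i^2$. For both losses, $\log\ell''$ is $2$-Lipschitz and $\ell''(u_i^\star)\ge e^{-2B}$. Integration by parts gives
$$\gamma_sB_s\ge\nabla L(\lambda_s)^\top(\lambda_s-\lambda^\star)=F_s+H_s,\qquad H_s:=\frac1m\sum_i\int_0^{d_{s,i}}x\,\ell''(u_i^\star+x)\,dx.\tag{14}$$

Put $\eta_s=\sqrt{F_s/F^\circ}$, and call $s\in[s_0,t)$ *bad* if $\gamma_sB_s<2F_s$. A bad index has $H_s<F_s$. The $i$th integral in (14) is at least $\ell''(u_i^\star)\min(d_{s,i}^2,1)/15$. So for bad $s$ we have $\|d_s\|_\infty\le\eta_s\le1$ and $\|d_s\|^2=O(F_s)$. Consequently,
$$(\nabla L(\lambda_s)-\nabla L(\lambda^\star))^\top(\lambda_s-\lambda^\star)=(1+O(\eta_s))\|d_s\|^2=2H_s+O(\eta_sF_s).$$
If bad indices exist, let $\tau$ be the last one. For bad $s$, Cauchy–Schwarz and $\gamma_\tau B_s\le2F_\tau$ give
$$\nabla L(\lambda^\star)^\top(\lambda_s-\lambda^\star)\le\gamma_\tau B_s+O(\|d_\tau\|\|d_s\|)=O(\sqrt{F_\tau F_s}).$$
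Adding the last two displays and using (14) yields $H_s\ge F_s-O(\eta_sF_s+\sqrt{F_\tau F_s})$. Since $F_s\le\gamma_sB_s$ always holds, every bad $s$ satisfies
$$\frac{F_s}{\gamma_sB_s}\le\frac12+O\big(\eta_s+\sqrt{F_\tau/F_s}\big).$$
For the other $s\in[s_0,t)$, the left side is at most $1/2$.

By (10), $\theta\alpha_s\gamma_s\le(1+\eta_s)(F_s-F_{s+1})$. For AdaBoost this uses $L(\lambda_s)/L(\lambda_{s+1})\le1+e^BF_s$. Therefore, for $s_0\le s<t$,
$$\log\frac{B_{s+1}}{B_s}\le\frac{\alpha_s}{B_s}\le\Big(\frac1{2\theta}+O(\eta_s)+O\big(\sqrt{F_\tau/F_s}\big)\mathbf 1_{s\text{ bad}}\Big)\frac{F_s-F_{s+1}}{F_s}.$$
The first error term sums to $O(1)$ by comparison with $\int_0^{F^\circ}(xF^\circ)^{-1/2}dx=2$. So does the second, by comparison with $\int_{F_\tau}^\infty F_\tau^{1/2}x^{-3/2}dx=2$ for $s<\tau$, and because the term $s=\tau$ is $O(1)$. Summing, we obtain
$$B_s\le\Lambda F_s^{-1/(2\theta)}\quad\text{for all }s\le t,\qquad\text{with }\Lambda=(me^B)^{O(1)}.$$
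Thus $\gamma_s\ge F_s^{1+1/(2\theta)}/\Lambda$. Now apply (11) and (13) with $q=1+1/\theta=(4-\nu)/(2-\nu)$. ∎

### B.3 Proof of Part (C)

Fix $s$, and put $u=M\lambda_s$ and $\rho_i=\ell(u_i)/\psi(u_i)$. If $u_i\ge0$, then $\rho_i\le1$ by (2). If $u_i<0$, then $\rho_i\le\ell(u_i)\le m$. Since $\ell$ is convex and nonnegative, every $v\in\mathbb R^N$ satisfies
$$L(\lambda_s+v)\ge W(v):=\frac1m\sum_i\psi(u_i)\big(\rho_i-(Mv)_i\big)_+\ge L(\lambda_s)-\gamma_s\|v\|_1.$$

Restrict $v$ to $k=\operatorname{rank}M$ linearly independent columns, which does not change $\inf W$. The hyperplanes $(Mv)_i=\rho_i$ cut $\mathbb R^k$ into pointed polyhedra, and $W$ is affine and nonnegative on each of them. So $W$ attains its minimum at a vertex $v^\star$.

This vertex solves a nonsingular $k\times k$ system with coefficients $\pm1$ and right-hand side bounded by $m$. Cramer's rule and Hadamard's inequality give $\|v^\star\|_1\le m^{m/2+2}$. Since $L(\lambda^\star)\ge W(v^\star)$, we obtain $F_s\le m^{m/2+2}\gamma_s$. The claim follows from (11) and (13) with $q=1$. ∎
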